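# SURPLUS SINGULAR COMPONENTS IN FUNCTION TO FUNCTION REGRESSION WITH GAUSSIAN PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Singular additive models predict a curve $Y$ from the scores of a curve $X$ on the singular functions of their cross-covariance operator, which is assumed to have finite rank $r$. We ask what happens when $M>r$ estimated components are used, so that the additional singular functions are produced by sampling error. We take $X$ to be Gaussian, keep the model's independence assumptions on the remainder processes, and let the response remainder be infinite-dimensional. Whatever the law of that remainder, the estimated singular functions then approximate $X$ as well as principal components do, up to constant factors in the error and in the number of components. Unless the true singular components are uncorrelated with the remainder of $X$, one surplus component strictly lowers the limiting risk of the best additive predictor, given distinct singular values. When the eigenvalues of $X$ decay like $j^{-a}$, least squares on a growing number of components estimates the best linear predictor at the minimax rate for smoothness up to $a$, with no sample splitting. A matching lower bound, for Gaussian response remainders with polynomial eigenvalue decay, shows that the rate saturates at $n^{-2a/(2a+1)}$.

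*Key words and phrases:* Additive model, cross-covariance operator, functional data analysis, minimax rate, overestimated rank, saturation.

## 1. Introduction

Consider predicting a random function $Y\in L^2(\mathcal T)$ from a random function $X\in L^2(\mathcal S)$, using $n$ independent copies of the pair. Write $\mu_X,\mu_Y$ for the means, $X^c,Y^c$ for the centered processes, and $(f\otimes g)x=\langle g,x\rangle f$. Dimension reduction can be based on either of the operators

$$C=E(X^c\otimes X^c)=\sum_{j\ge1}\lambda_j\,\varphi_j\otimes\varphi_j,\qquad \mathcal C_{XY}=E(X^c\otimes Y^c)=\sum_{j=1}^r\sigma_j\,\phi_j\otimes\psi_j. \tag{1.1}$$

The first leads to principal components. The second leads to the singular components $\zeta_j=\langle X^c,\phi_j\rangle$ and $\xi_k=\langle Y^c,\psi_k\rangle$. Park, Chen, Tao and Müller (2018) assumed that $r$ is finite and studied the singular additive model (SAM)

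$$E(\xi_k\mid\zeta_1,\dots,\zeta_r)=f_{k0}+\sum_{j=1}^r f_{kj}(\zeta_j),\qquad 1\le k\le r. \tag{1.2}$$

In their theory the number $M$ of included components equals $r$. Their eigenvalue separation condition rules out $M>r$, and they left the choice of $M$ open.

The sample cross-covariance, however, typically has rank $n-1$. We call its singular components beyond the $r$th the *surplus components*. Their singular values tend to zero, their singular functions have no deterministic limit, and their scores on a new curve are asymptotically independent of the new response. One would expect them to be harmless at best, and the ideal choice to be $M=r$.

We show that they are useful. The remainder $\nu_X=X^c-\sum_{j\le r}\zeta_j\phi_j$ is independent of $Y$ in this model, but it may be correlated with the $\zeta_j$. It then helps prediction by cancelling irrelevant variation in the $\zeta_j$, as a suppressor variable does in multiple regression. The population singular functions give no access to $\nu_X$. The sampling error of the cross-covariance does, and it turns out to explore $\nu_X$ about as efficiently as principal components would.

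Our results hold for Gaussian $X$, under the independence assumptions of Park et al. (2018) and with an infinite-dimensional response remainder. We first compare the span of the estimated singular functions with principal subspaces, by finite sample inequalities that need no eigenvalue gaps. For fixed $M$ and distinct singular values, we find the limit law of the surplus functions and determine exactly when they improve the best additive predictor. For growing $M$, linear component functions and polynomial eigenvalue decay, we obtain the minimax rate up to a smoothness threshold, and show that the threshold is sharp. For example, when the future of a Brownian motion is predicted from its past, the true rank $M=1$ loses one sixth of the explainable variance, while $M\asymp n^{1/2}$ loses $O_p(n^{-1/2})$.

Earlier work is discussed in Section 2. Section 3 describes the model and Section 4 the estimators. The results are in Section 5, followed by two illustrations in Section 6 and a discussion in Section 7. Proofs are in the Supplementary Materials.

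## 2. Overestimated Rank and Functional Regression

Functional singular components were developed by Yang, Müller and Stadtmüller (2011). They were used in additive models by Zhang and Wang (2016), Park et al. (2018) and Jeon and Van Bever (2022). The closest recent work is Otto and Winter (2026), who regress on estimated singular components, estimate $r$ consistently and obtain root-$n$ inference. Their assumptions place the slope in the span of $\phi_1,\dots,\phi_r$, which is the case $\Delta=0$ of Section 3. Our concern is mainly with the other case.

For factor models, there are results showing that overestimating the rank does no harm, such as Moon and Weidner (2015) and Liao, Tong, Wang and Xiu (2026). Hu and Wang (2026) make a similar point for probabilistic partial least squares. Léger and Chatelain (2025) study the singular vectors of high-dimensional cross-covariance matrices. In finite dimensions, the limit theory for singular values of an estimated matrix of deficient rank is due to Eaton and Tyler (1994), and our limit law follows the same perturbation argument. We know of no earlier result showing that surplus singular components remove an asymptotic bias, or giving the rate at which they do so.

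Optimal rates for principal component regression were obtained by Hall and Horowitz (2007) and, for functional responses, by Crambes and Mas (2013). Iterated partial least squares also goes beyond the range of $\mathcal C_{XY}$ (Delaigle and Hall (2012); Babii, Carrasco and Tsafack (2024)). It does so by repeatedly applying the sample covariance of $X$, whereas our directions come from one decomposition of the cross-covariance.

Our mechanism is related to the randomized range finder (Halko, Martinsson and Tropp (2011)) and to regression on random projections (Slawski (2018)). There the random vectors have equal weights and are drawn independently of the data. Here the weights are arbitrary, the range is truncated spectrally, and the random vectors are the very responses that are then fitted. We handle this by capping the weights and by proving a direct and an inverse inequality. Such pairs of inequalities are classical for projection methods in ill-posed problems (Natterer (1977)). We also use the effective dimension of Caponnetto and De Vito (2007).

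## 3. Singular Components and the Remainder Process

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the complements of $\Phi=\mathrm{span}(\phi_1,\dots,\phi_r)$ and $\mathrm{span}(\psi_1,\dots,\psi_r)$. The remainders are $\nu_X=\Pi X^c$ and $\nu_Y=\Pi'Y^c$. Eigenvalues and singular values are listed in decreasing order. We assume the following throughout.

(A1) $X$ is Gaussian, $C$ is injective, and $E\|Y\|^4<\infty$.

(A2) $\mathcal C_{XY}$ has rank $r$ with $1\le r<\infty$, $\nu_X$ is independent of $Y$, and $\nu_Y$ is independent of $X$.

(A3) Every finite-dimensional affine subspace has probability zero under the law of $\nu_Y$.

Condition (A2) is the structural assumption of Park et al. (2018). It holds for every jointly Gaussian pair of rank $r$. It also holds for $Y=g(\langle X,\beta_1\rangle,\dots,\langle X,\beta_r\rangle)+\epsilon$ when $g$ takes values in an $r$-dimensional space, $\epsilon$ is independent of $X$, and $\mathcal C_{XY}$ has rank $r$.

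With $z_j=\lambda_j^{-1/2}\langle X^c,\varphi_j\rangle$ and $g_j=E(z_jY)$, the best linear predictor of $Y$ is

$$\ell(X)=\mu_Y+\sum_{j\ge1}z_jg_j. \tag{3.1}$$

It equals $E(Y\mid X)$ for jointly Gaussian pairs. We do not require it to be given by a bounded operator. For orthonormal $u_1,\dots,u_M$, define

$$R(u_1,\dots,u_M)=\inf_{f_1,\dots,f_M}E\Big\|Y-\sum_{j=1}^Mf_j(\langle X^c,u_j\rangle)\Big\|^2,$$

$$L(u_1,\dots,u_M)=\inf_{b_1,\dots,b_M}E\Big\|\ell(X)-\mu_Y-\sum_{j=1}^M\langle X^c,u_j\rangle b_j\Big\|^2,$$

where the $f_j$ take values in $L^2(\mathcal T)$ and $b_j\in L^2(\mathcal T)$. Under (1.2), $R(\phi_1,\dots,\phi_r)$ is the risk of the SAM target $E(Y\mid\zeta_1,\dots,\zeta_r)$. The linearly explainable variance that the true singular components miss is

$$\Delta=L(\phi_1,\dots,\phi_r).$$

We have $\Delta=0$ if and only if $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_r)$ is uncorrelated with $\nu_X$. To verify this, let $\mathcal G$ and $\mathcal N$ be the closed spans of the variables $\langle X^c,u\rangle$ and $\langle\nu_X,u\rangle$, so that $\mathcal G=\mathcal N+\mathrm{span}(\boldsymbol\zeta)$. The projections $\xi_k^*$ of the $\xi_k$ onto $\mathcal G$ are orthogonal to $\mathcal N$. They are linearly independent because $E(\zeta_j\xi_k^*)=\sigma_j1_{\{j=k\}}$, and hence they span $\mathcal G\ominus\mathcal N$. Since $\ell(X)=\mu_Y+\sum_k\xi_k^*\psi_k$, we have $\Delta=0$ exactly when $\mathrm{span}(\boldsymbol\zeta)=\mathcal G\ominus\mathcal N$, which proves the claim.

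Equivalently, $\Delta=0$ means that $C\Phi\subset\Phi$, so that the singular functions are a rotation of $r$ eigenfunctions of $C$. This invariance condition is familiar from envelope models (Cook, Helland and Su (2013)). Thus $\Delta>0$ whenever the singular functions span a space that no selection of principal components spans.

## 4. Estimation

### 4.1. Singular functions

Let $\hat{\mathcal C}_{XY}=n^{-1}\sum_i(X_i-\bar X)\otimes(Y_i-\bar Y)$ have singular triples $(\hat\sigma_j,\hat\phi_j,\hat\psi_j)$. Under (A1)–(A3) its rank is $n-1$ almost surely. For $M\le n-1$, let $\hat V_M=\mathrm{span}(\hat\phi_1,\dots,\hat\phi_M)$, and let $\hat P_M$ be the projection onto $\hat V_M$.

### 4.2. Regression on the estimated components

Let $\hat B$ minimize $\sum_i\|Y_i-\bar Y-B(X_i-\bar X)\|^2$ over operators with $B=B\hat P_M$, and put

$$\hat\ell_M(x)=\bar Y+\hat B(x-\bar X)=\bar Y+\sum_{k=1}^M\sum_{j=1}^M\hat b_{kj}\langle x-\bar X,\hat\phi_j\rangle\hat\psi_k. \tag{4.1}$$

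The second form holds because $\hat{\mathcal C}_{XY}^*\hat\phi_j=\hat\sigma_j\hat\psi_j$. So (4.1) is a SAM predictor with $M$ components and linear component functions. The same observations supply the directions and the coefficients. The loss is

$$\mathcal E_M=E_X\|\hat\ell_M(X)-\ell(X)\|^2,$$

where $E_X$ integrates over a new curve with the sample held fixed. By the law of large numbers and the consistency of $\hat P_r$, we have $\mathcal E_r\to\Delta$ in probability.

## 5. Theoretical Results

### 5.1. The span of the estimated singular functions

Write

$$|u|_C=\|C^{1/2}u\|,\qquad \tau_m=\frac1m\sum_{j>m}\lambda_j,\qquad \kappa^2=\frac{\lambda_1E\|Y^c\|^2}{\sigma_r^2}.$$

Some results use the following condition, which covers polynomial and exponential decay and allows ties.

(A4) For some $a>1$ and $c_0\ge1$, $\lambda_j\le c_0(k/j)^a\lambda_k$ whenever $j\ge k\ge1$.

**Theorem 1.** *Assume* (A1)–(A3).

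(i) *There is an absolute constant $c_1$ such that, for integers $m\ge1$ and $r+c_1m\le M\le n-1$, with probability at least $1-3e^{-m}$,*

$$|u|_C^2\le6\tau_m\|u\|^2\quad\text{for all }u\perp\hat V_M,\qquad E_X\|X^c-\hat P_MX^c\|^2\le7\sum_{j>m}\lambda_j. \tag{5.1}$$

(ii) *Under* (A4), *there is an integer $c_2\ge2$, depending only on $a$ and $c_0$, such that for $r\le M\le n/c_2$, with probability at least $1-13e^{-M}$,*

$$|u|_C^2\ge\theta\|u\|^2\quad\text{for all }u\in\hat V_M,\qquad\text{where }\theta=\frac{\lambda_{c_2M}}{3(1+\kappa)^2}. \tag{5.2}$$

The first $m$ principal components have reconstruction error $\sum_{j>m}\lambda_j$. Part (i) matches this up to a factor of seven, and the law of the response enters the bound only through $r$. Part (ii) says that $\hat V_M$ contains no direction of very small variance. This prevents overfitting, even though the surplus directions were chosen to maximize spurious covariance with the responses.

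### 5.2. The additive model with a fixed number of surplus components

Let $\omega_1\ge\omega_2\ge\cdots$ be the positive eigenvalues of the covariance operator of $\nu_Y$. By (A3) there are infinitely many. Let $x_1,x_2,\dots$ be independent copies of $\nu_X$, and set

$$\Gamma=\sum_{k\ge1}\omega_k\,x_k\otimes x_k.$$

**Theorem 2.** *Assume* (A1)–(A3) *and $\sigma_1>\cdots>\sigma_r$.*

(i) *The positive eigenvalues of $\Gamma$ are almost surely simple. Let $u_1,u_2,\dots$ be the corresponding eigenfunctions. For fixed $M\ge r$, up to signs,*

$$(\hat\phi_1,\dots,\hat\phi_M)\xrightarrow{d}(\phi_1,\dots,\phi_r,u_1,\dots,u_{M-r}),$$

*and $R(\hat\phi_1,\dots,\hat\phi_M)\xrightarrow{d}R_M:=R(\phi_1,\dots,\phi_r,u_1,\dots,u_{M-r})$.*

(ii) *If $\Delta=0$, then $R_M=R_r$ for all $M\ge r$. If $\Delta>0$, then almost surely*

$$R_r>R_{r+1}\ge R_{r+2}\ge\cdots,\qquad\lim_{M\to\infty}R_M\le R_r-\Delta.$$

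When $\Delta>0$, the true rank is therefore the unique worst choice among all fixed $M\ge r$, as measured by the limiting risk of the best additive predictor. The regression may be nonlinear here.

### 5.3. Rates with a growing number of surplus components

Put $\epsilon=Y-\ell(X)$, $s^2=(E\|\epsilon\|^4)^{1/2}$, and

$$\mathcal B_m=\sum_{j\ge1}\|g_j\|^2\min(1,\lambda_m^2/\lambda_j^2).$$

**Theorem 3.** *Assume* (A1)–(A4). *There is a constant $c_3$, depending only on $a$, $c_0$ and an upper bound for $\kappa$, with the following property. For integers $m\ge1$ and $r+c_1m\le M\le n/c_3$, there is an event $\Omega$ of probability at least $1-20e^{-m}$ such that*

$$E(\mathcal E_M1_\Omega)\le c_3\Big(\mathcal B_m+\frac{s^2M}{n}\Big). \tag{5.3}$$

*In particular, $\mathcal E_M\to0$ in probability whenever $M\to\infty$ and $M/n\to0$.*

For the minimax statement, fix $C$ with $\lambda_j\asymp j^{-a}$, $a>1$, and fix $r_0\ge1$, $\kappa_0>1$ and $s_0>0$. Let $\mathcal P_\gamma$ consist of the laws with this $C$ that satisfy (A1)–(A3) and

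$$r\le r_0,\qquad\kappa\le\kappa_0,\qquad s\le s_0,\qquad\sum_jj^{2\gamma}\|g_j\|^2\le1.$$

**Corollary 1.** *If $0<\gamma\le a$ and $M\asymp n^{1/(2\gamma+1)}$, then $\mathcal E_M=O_p(n^{-2\gamma/(2\gamma+1)})$ uniformly over $\mathcal P_\gamma$. No estimator attains a faster rate uniformly over this class. The same rate holds if $M$ is chosen among the powers of two below $n$ by minimizing squared prediction error on an independent validation sample of size $n$.*

The restriction $\gamma\le a$ cannot be removed, because the bound (5.3) has the exact order for smooth regressions with $\Delta>0$.

**Theorem 4.** *Assume* (A1)–(A3), *that $\nu_Y$ is Gaussian, and that $\lambda_j\asymp j^{-a}$ and $\omega_j\asymp j^{-b}$ with $a,b>1$. Suppose that $\Delta>0$ and $\sum_j\|g_j\|^2/\lambda_j^2<\infty$. If $M\to\infty$ and $M/n\to0$, then $\mathcal E_M=O_p(M^{-2a}+M/n)$, and for some $c>0$,*

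$$P\{\mathcal E_M\ge c\,(M^{-2a}+M/n)\}\to1.$$

*The best rate along such sequences is therefore exactly $n^{-2a/(2a+1)}$, whatever the value of $b$.*

## 6. Illustrations

Let $W$ be a standard Brownian motion, with $X(s)=W(s)$ and $Y(t)=W(1+t)$ for $s,t\in[0,1]$. Then $\mathrm{cov}\{X(s),Y(t)\}=s$, so $r=1$ and $\phi_1(s)=\sqrt3\,s$. Conditions (A1)–(A4) hold, and $E\{Y(t)\mid X\}=W(1)$. The variable $\int_0^1sW(s)\,ds$ has variance $2/15$ and covariance $1/3$ with $W(1)$, so

$$\Delta=1-\frac{1/9}{2/15}=\frac16.$$

No function of the one true singular component can avoid this loss. On the other hand, $\lambda_j\asymp j^{-2}$ and $\|g_j\|^2=2\lambda_j$, so $\mathcal B_m\asymp1/m$. Theorem 3 with $M\asymp n^{1/2}$ gives $\mathcal E_M=O_p(n^{-1/2})$.

For the second illustration, let $Y=(z_1+z_2)\psi+\epsilon$ with $\lambda_1\ne\lambda_2$ and independent Gaussian noise, and let the eigenvalues decay as in Theorem 4. Then $\phi_1$ is not an eigenfunction of $C$, so $\Delta>0$. Regression on $z_1,z_2$ has loss $O_p(n^{-1})$. Regression on singular components is inconsistent at $M=1$, and its best rate with $M\to\infty$, $M=o(n)$ is $n^{-2a/(2a+1)}$.

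## 7. Discussion

Estimating the rank of the cross-covariance and choosing $M$ for prediction are different problems. When $\Delta>0$, a consistent rank estimator makes (4.1) inconsistent for $\ell$, while validation of the prediction error attains the rate in Corollary 1.

The gain can be combined with a nonlinear fit. Let $m_r$ and $\ell_r$ be the best additive and the best linear predictors based on $\boldsymbol\zeta$. By the Hermite expansion in Section A.3, $\ell-\ell_r$ is the linear projection of $Y-m_r$ on $X$. So if $\hat m$ is any $L^2$-consistent estimator of $m_r$, the risk of $\hat m+\hat\ell_M-\hat\ell_r$ tends to $R_r-\Delta$ under (A1)–(A4), when $M\to\infty$ and $M/n\to0$.

The results have limitations. Theorem 2 concerns the best additive predictor in the estimated directions, and the rates concern linear component functions. We have not analyzed kernel smooth backfitting with surplus components. The curves are fully observed, $X$ is Gaussian, and the constants have not been optimized. Some form of (A3) is needed, since a response of dimension $q$ yields at most $q$ sample singular functions.

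## Supplementary Materials

### A.1. Notation and Gaussian inequalities

For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\Lambda_j(\cdot)$ is the $j$th largest eigenvalue. The constant $c$ may change from line to line. Define maps into $\mathbb R^n$ by $\mathbb Xu=(\langle X_i^c,u\rangle)_i$ and $\mathbb Yv=(\langle Y_i-\bar Y,v\rangle)_i$, and put

$$G=\mathbb X^*\mathbb Y=n\hat{\mathcal C}_{XY},\qquad K=\mathbb Y\mathbb Y^*,\qquad K_0=\mathbb Y\Pi'\mathbb Y^*,\qquad S=GG^*=\mathbb X^*K\mathbb X.$$

Then $\hat V_M$ is the leading $M$-dimensional eigenspace of $S$, and $K-K_0$ is nonnegative definite of rank at most $r$. By (A3), $K_0$ has rank $n-1$ almost surely. So does $S$, since $\mathbb X$ is almost surely onto.

By (A2), $K_0$ is independent of $\mathbb X$, and $\mathbb Y$ is independent of $\mathbb N=\mathbb X\Pi$. Let $A=\Pi C\Pi$, with eigenpairs $(\alpha_j,e_j)$ on $\Phi^\perp$. Interlacing gives $\lambda_{j+r}\le\alpha_j\le\lambda_j$.

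We use two published results. First, the least singular value of a $p\times q$ standard Gaussian matrix, $p\ge q$, is at least $\sqrt p-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek (2001, Theorem II.13)).

Second, there is an absolute constant $c_*\ge1$ such that, for a fixed $n\times n$ matrix $F$, a fixed bounded operator $H$ and $t\ge0$, with probability at least $1-3e^{-t^2}$,

$$\sup_{\|x\|\le1}\Big|\|F\mathbb XHx\|-\|F\|_2\|C^{1/2}Hx\|\Big|\le c_*\|F\|\big(\|C^{1/2}H\|_2+t\|C^{1/2}H\|\big). \tag{A.1}$$

This is Theorem 1.1 of Jeong, Li, Plan and Yılmaz (2022), applied to the image of the unit ball under $C^{1/2}H$. That set has radius $\|C^{1/2}H\|$ and Gaussian width at most $\|C^{1/2}H\|_2$. Their finite-dimensional statement extends by projecting the $X_i^c$ on $\varphi_1,\dots,\varphi_N$ and letting $N\to\infty$, since the supremum converges almost surely. The same inequality holds with $(\mathbb N,A)$ in place of $(\mathbb X,C)$.

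Let $k_0=\lceil100c_*^2\rceil$ and $d(\tau)=\sum_j\lambda_j/(\lambda_j+\tau)$. Suppose that $\|F\|_2=1$, $\|F\|^2\le1/(k_0m)$ and $d(\tau)\le2m$. Taking $H=(C+\tau)^{-1/2}$ and $t=\sqrt m$ in (A.1) shows that, with probability at least $1-3e^{-m}$,

$$\big|\|F\mathbb Xu\|-|u|_C\big|\le\tfrac14\big(|u|_C+\sqrt\tau\|u\|\big)\quad\text{for all }u. \tag{A.2}$$

The eigenvalues of $K$ and $K_0$ may be very unequal, so we cap them. For $k\le n-1$, let $K^{[k]}$ have the eigenvectors of $K$ and the eigenvalues $\min\{\Lambda_j(K),\Lambda_k(K)\}$. Put $T_k(K)=\mathrm{tr}\,K^{[k]}$ and $F_k(K)=\{K^{[k]}/T_k(K)\}^{1/2}$. Then

$$K-K^{[k]}\succeq0,\qquad\mathrm{rank}(K-K^{[k]})<k,\qquad\|F_k(K)\|_2=1,\qquad\|F_k(K)\|^2\le1/k. \tag{A.3}$$

The same definitions and properties apply to $K_0$.

### A.2. Proof of Theorem 1

*Part (i).* Take $c_1=2k_0$, $k=k_0m$, $T=T_k(K_0)$ and $F=F_k(K_0)$. We have $d(\tau_m)\le m+\sum_{j>m}\lambda_j/\tau_m=2m$. Conditionally on $K_0$, (A.2) therefore holds with $\tau=\tau_m$, with probability at least $1-3e^{-m}$.

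Let $S_0=\mathbb X^*K_0^{[k]}\mathbb X$. By (A.3), $S-S_0$ is nonnegative definite of rank less than $r+k$. In particular $T\|F\mathbb Xu\|^2\le\|G^*u\|^2$, and (A.2) gives

$$\tfrac34|u|_C\le T^{-1/2}\|G^*u\|+\tfrac14\sqrt{\tau_m}\|u\|\quad\text{for all }u. \tag{A.4}$$

Since $M\ge r+2k$, Weyl's inequality gives $\Lambda_{M+1}(S)\le\Lambda_k(S_0)$. Apply the upper bound in (A.2) to $u\perp\varphi_1,\dots,\varphi_{k-1}$ and use $\lambda_k\le\lambda_{2m}\le\tau_m$. This yields

$$\Lambda_{M+1}(S)\le T\big(\tfrac54\sqrt{\lambda_k}+\tfrac14\sqrt{\tau_m}\big)^2\le\tfrac94T\tau_m.$$

For a unit vector $u\perp\hat V_M$ we have $\|G^*u\|^2\le\Lambda_{M+1}(S)$, so (A.4) gives $|u|_C\le\frac73\sqrt{\tau_m}$. Thus

$$\hat\rho:=\|C^{1/2}(I-\hat P_M)\|=\|(I-\hat P_M)C^{1/2}\|$$

satisfies $\hat\rho^2\le6\tau_m$. Finally,

$$E_X\|X^c-\hat P_MX^c\|^2=\sum_j\|(I-\hat P_M)C^{1/2}\varphi_j\|^2\le m\hat\rho^2+\sum_{j>m}\lambda_j\le7\sum_{j>m}\lambda_j.$$

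For part (ii), and later for Theorem 4, we need a lemma. Define

$$H_k=\sum_{16k<j\le32k}\alpha_j^{-1/2}e_j\otimes e_j,\qquad N_k(H)=\|A^{1/2}H\|+k^{-1/2}\|A^{1/2}H\|_2.$$

**Lemma 1.** (a) *If $k=k_0M\le n-1$, then $\Lambda_M(S)\ge\alpha_MT_k(K)/4$ with probability at least $1-3e^{-M}$.*

(b) *Let $k\le n-1$, and let $H$ be a fixed orthogonal projection onto a subspace of $\Phi^\perp$. For an absolute constant $c$, with probability at least $1-10e^{-k}$,*

$$\|HGv\|\le c\,N_k(H)\big\{\|H_kGv\|+T_k(K)^{1/2}\|v\|\big\}\quad\text{for all }v.$$

*Proof.* Condition on the responses, and write $F=F_k(K)$ and $T=T_k(K)$.

(a) Apply (A.1) to $\mathbb N$, with the operator $\sum_{j\le M}\alpha_j^{-1/2}e_j\otimes e_j$ and $t=\sqrt M$. The right side is at most $1/2$. Hence every $u\in\mathrm{span}(e_1,\dots,e_M)$ satisfies

$$\langle u,Su\rangle\ge T\|F\mathbb Nu\|^2\ge T\alpha_M\|u\|^2/4.$$

The min-max principle gives the claim.

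(b) Let $P_0$ project onto the leading $k$ eigenvectors of $K$, and put $w=\mathbb Yv$. By polar decomposition, $w=K^{1/2}y_0$ with $\|y_0\|\le\|v\|$. Since $K$ and $K^{[k]}$ agree on the range of $I-P_0$,

$$w=P_0w+\sqrt T\,Fy,\qquad y=(I-P_0)y_0,\qquad\|y\|\le\|v\|.$$

Let $c'=1+c_*$, and note that $N_k(H_k)=5$. Three applications of (A.1) with $t=\sqrt k$ give

$$\|F\mathbb NH\|\le c'N_k(H),\qquad\|P_0\mathbb NH\|\le c'\sqrt k\,N_k(H),\qquad\|F\mathbb NH_k\|\le5c'.$$

On the range of $P_0$, the map $H_k\mathbb N^*$ is a $16k\times k$ standard Gaussian matrix. Its least singular value is at least $\sqrt k$ with probability at least $1-e^{-2k}$. The four events hold together with probability at least $1-10e^{-k}$. Since $\mathbb N^*w=\Pi Gv$, they imply

$$\sqrt k\|P_0w\|\le\|H_k\mathbb N^*P_0w\|\le\|H_kGv\|+5c'\sqrt T\|v\|,$$

$$\|HGv\|=\|H\mathbb N^*w\|\le c'N_k(H)\big(\sqrt k\|P_0w\|+\sqrt T\|v\|\big).$$

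Substituting the first bound into the second proves (b). $\square$

*Part (ii).* For every $u$ we have $\sigma_r\|(I-\Pi)u\|\le\|\mathcal C_{XY}^*u\|\le(E\|Y^c\|^2)^{1/2}|u|_C$. Therefore

$$\sqrt{\lambda_1}\|(I-\Pi)u\|\le\kappa|u|_C,\qquad|\Pi u|_C\le(1+\kappa)|u|_C. \tag{A.5}$$

Take $k=k_0M$ and an integer $Q\ge33$, and let $H$ project onto the closed span of $\{e_j:j>Qk\}$. As $r\le k$, we have $\lambda_{33k}\le\alpha_{32k}$. By (A4), $\alpha_j\le c_0(33k/j)^a\alpha_{32k}$ for $j>Qk$. Summation gives

$$N_k(H)^2\le cQ^{1-a}\alpha_{32k},$$

where $c$ depends only on $a$ and $c_0$.

Any $u\in\hat V_M$ can be written as $Gv$ with $\|v\|^2\le\|u\|^2/\Lambda_M(S)$. Lemma 1(a) then gives

$$\|H_ku\|+T_k(K)^{1/2}\|v\|\le3\alpha_{32k}^{-1/2}\|u\|.$$

By Lemma 1(b), we can fix $Q$, depending only on $a$ and $c_0$, so that $\|Hu\|\le\|u\|/2$ on $\hat V_M$. Using (A.5),

$$\tfrac34\|u\|^2\le\|(I-\Pi)u\|^2+\alpha_{Qk}^{-1}|\Pi u|_C^2\le2(1+\kappa)^2\lambda_{(Q+1)k}^{-1}|u|_C^2.$$

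This proves (5.2) with $c_2=(Q+1)k_0$. $\square$

### A.3. Proof of Theorem 2

*Simple eigenvalues.* Let $\Gamma_k=\sum_{l\ge k}\omega_l\,x_l\otimes x_l$. Almost surely $\Gamma$ has infinite rank and $\|\Gamma_k\|\to0$. Since $A$ is injective on $\Phi^\perp$, almost surely no $x_k$ is orthogonal to an eigenspace of $\Gamma_{k+1}$ with positive eigenvalue.

Suppose that $t>0$ is a multiple eigenvalue of $\Gamma_k$. One of its eigenvectors is orthogonal to $x_k$, so $t$ is an eigenvalue of $\Gamma_{k+1}$. Choose $w$ with $\Gamma_{k+1}w=tw$ and $\langle w,x_k\rangle\ne0$. If $\Gamma_ku=tu$, then

$$\omega_k\langle u,x_k\rangle\langle w,x_k\rangle=\langle(\Gamma_k-\Gamma_{k+1})u,w\rangle=0.$$

So $u\perp x_k$ and $\Gamma_{k+1}u=tu$. Hence $t$ is also a multiple eigenvalue of $\Gamma_{k+1}$. By induction this contradicts $\|\Gamma_l\|\to0$.

*The limit law.* Let $\hat\Pi$ and $\hat\Pi'$ be the sample versions of $\Pi$ and $\Pi'$, based on $r$ components. We have $\|\hat{\mathcal C}_{XY}-\mathcal C_{XY}\|_2=O_p(n^{-1/2})$. Since $\sigma_r>0$, both projections are estimated at this rate. Also $\Pi\mathcal C_{XY}=0$ and $\mathcal C_{XY}\Pi'=0$, so

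$$\sum_{j>r}\hat\sigma_j\hat\phi_j\otimes\hat\psi_j=\hat\Pi(\hat{\mathcal C}_{XY}-\mathcal C_{XY})\hat\Pi'+(\hat\Pi-\Pi)\mathcal C_{XY}(\hat\Pi'-\Pi')=\frac1n\sum_i\nu_{X,i}\otimes\nu_{Y,i}+O_p(n^{-1}).$$

The remainders $\nu_X$ and $\nu_Y$ are independent. By the central limit theorem in Hilbert space, $\sqrt n$ times this operator converges in law to $G_\infty=\sum_k\sqrt{\omega_k}\,x_k\otimes\chi_k$, where the $\chi_k$ are the covariance eigenfunctions of $\nu_Y$. Now $G_\infty G_\infty^*=\Gamma$, and eigenprojections are continuous at simple eigenvalues. This gives the limit of the surplus functions. The first $r$ functions are consistent because the $\sigma_j$ are distinct.

*The additive risk.* Let $\mathrm{He}_q$ be the normalized Hermite polynomials. For orthonormal $\mathbf v=(v_1,\dots,v_M)$, let $V_q(\mathbf v)$ be the mean squared norm of the linear projection of $Y$ on the variables $\mathrm{He}_q(\langle X^c,v_j\rangle/|v_j|_C)$, $j\le M$. Variables of different degrees are orthogonal, so

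$$R(\mathbf v)=E\|Y^c\|^2-\sum_{q\ge1}V_q(\mathbf v),\qquad V_1(\mathbf v)=\sum_j\|g_j\|^2-L(\mathbf v).$$

The Gram matrix in degree $q$ is the $q$th entrywise power of a positive definite correlation matrix, and so is positive definite. Hence $V_q$ is continuous. It is bounded by the mean squared norm of the $q$th Wiener chaos component of $E(Y\mid X)$, and these bounds are summable. Thus $R$ and $L$ are continuous, which completes (i).

Write $L_M=L(\phi_1,\dots,\phi_r,u_1,\dots,u_{M-r})$. Adding a direction cannot decrease any $V_q$. So $R_M$ and $L_M$ are nonincreasing, and

$$R_M\le R_r-\Delta+L_M. \tag{A.6}$$

If $\Delta=0$, then $\nu_X$ is independent of $\boldsymbol\zeta$ and of $Y$. The added Hermite variables are then orthogonal to the old ones and to $Y$, so $R_M=R_r$.

*Strict improvement.* Suppose that $\Delta>0$. For some $k$, the residual $\xi^\circ$ of $\xi_k^*$ after linear regression on $\boldsymbol\zeta$ is nonzero. It lies in $\mathcal G$ and is orthogonal to $\boldsymbol\zeta$, so its projection on $\mathcal N$ is nonzero. Let $z$ be that projection, scaled to unit variance, and put $h=E(z\nu_X)\neq0$. Then $\nu_X=zh+\nu'$ with $\nu'$ independent of $z$. For $u\in\Phi^\perp$, $E(\xi^\circ\langle X^c,u\rangle)$ is a fixed positive multiple of $\langle h,u\rangle$. Therefore $L_{r+1}<\Delta$ whenever $\langle h,u_1\rangle\ne0$.

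Decompose $x_1=x(z)=zh+\nu'$ in the same way, and condition on $\nu'$ and $\Gamma_2$. Put $f(z)=\|\Gamma_2+\omega_1x(z)\otimes x(z)\|$ and $t_*=\inf_zf(z)$. If $\langle h,u_1\rangle=0$ at the realized value $z_0$, then testing the operator on $u_1$ gives $f(z)\ge f(z_0)$ for all $z$. So $f(z_0)=t_*$.

Almost surely $f(z_0)>\|\Gamma_2\|$, because $x_1$ is not orthogonal to the leading eigenspace of $\Gamma_2$. The eigenvalue equation then gives

$$\omega_1\big\langle x(z_0),(t_*-\Gamma_2)^{-1}x(z_0)\big\rangle=1.$$

This is a quadratic equation in $z_0$ with positive leading coefficient, and its coefficients are fixed by the conditioning. It has at most two solutions. Hence $P(\langle h,u_1\rangle=0)=0$, and (A.6) gives $R_{r+1}<R_r$ almost surely.

*The limit in $M$.* Let $D_p=\sum_{j\le p}\lambda_j^{-1/2}g_j\otimes\varphi_j$. Using the predictor $D_p\hat P_MX^c$, we get

$$L(\hat\phi_1,\dots,\hat\phi_M)^{1/2}\le\Big(\sum_{j>p}\|g_j\|^2\Big)^{1/2}+\|D_p\|_2\,\hat\rho.$$

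Apply Theorem 1(i), and let $n$, then $M$, then $p$ tend to infinity. This shows that $L_M\to0$ in probability, and hence almost surely by monotonicity. The last claim follows from (A.6). $\square$

### A.4. Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Let $J$ be the $n\times n$ centering matrix, and put $|u|_n=(n-1)^{-1/2}\|J\mathbb Xu\|$. By (A4), $\tau_m\le c\lambda_m$, and $d(\theta)\le2m'$ for some $m'$ with $M\le m'\le cM$. Let $\Omega$ be the event on which the following hold:

- the inequalities (5.1) and (5.2);
- the inequality (A.2), with $F=(n-1)^{-1/2}J$, $\tau=\theta$, and $m'$ in place of $m$;
- the bound $\|(C+\theta)^{-1/2}(\bar X-\mu_X)\|\le1$.

For $c_3$ large, (A.2) applies, and Gaussian concentration shows that the last bound fails with probability at most $e^{-M}$. Thus $P(\Omega)\ge1-20e^{-m}$. On $\Omega$ we have $\theta\le\lambda_{M+1}\le\hat\rho^2\le c\lambda_m$, and therefore

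$$\tfrac12|u|_C\le|u|_n\le\tfrac32|u|_C\quad(u\in\hat V_M),\qquad|u|_n\le\tfrac32\hat\rho\|u\|\quad(u\perp\hat V_M). \tag{A.7}$$

For an operator $U$ into $L^2(\mathcal T)$, define $|U|_C^2$ and $|U|_n^2$ by summing $|U^*v|_C^2$ and $|U^*v|_n^2$ over an orthonormal basis. Also put $|U|_\theta^2=|U|_C^2+\theta\|U\|_2^2$.

Write $Y=\mu_Y+D_mX^c+Z+\epsilon$, where $Z=\sum_{j>m}z_jg_j$. Set $D'=D_m(I-\hat P_M)$ and $U=\hat B-D_m\hat P_M$. Factoring $C^{1/2}$ out of $D_m$ gives $\|D'\|_2^2\le\hat\rho^2\sum_{j\le m}\|g_j\|^2/\lambda_j^2$. With (A.7) and (5.2), this yields

$$|D'|_n^2+|D'|_\theta^2\le c\hat\rho^2\|D'\|_2^2\le c\mathcal B_m,\qquad|U|_\theta\le2\sqrt2\,|U|_n. \tag{A.8}$$

Since $U=U\hat P_M$, the normal equations and the Cauchy–Schwarz inequality give

$$|U|_n^2\le|U|_n(|D'|_n+\hat Z)+|U|_\theta\,\eta,$$

where $\hat Z^2=(n-1)^{-1}\sum_i\|Z_i-\bar Z\|^2$ and

$$\eta=\Big\|\frac1{n-1}\sum_i(C+\theta)^{-1/2}(X_i-\bar X)\otimes\epsilon_i\Big\|_2.$$

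Hence $|U|_\theta^2\le c(\mathcal B_m+\hat Z^2+\eta^2)$ on $\Omega$.

We have $E\hat Z^2\le\mathcal B_m$. The operator in $\eta$ is a U-statistic of order two, and it has mean zero because $\epsilon$ is uncorrelated with $X$. Its mean squared norm is at most $2/n$ times that of its kernel. As $E\|(C+\theta)^{-1/2}X^c\|^4\le3d(\theta)^2$, the Cauchy–Schwarz inequality gives $E\eta^2\le cs^2M/n$.

Finally,

$$\hat\ell_M(X)-\ell(X)=(U-D')X^c-Z+\bar Z+\bar\epsilon-(U-D')(\bar X-\mu_X).$$

On $\Omega$ the last term has norm at most $|U-D'|_\theta$. Also $E\|Z\|^2\le\mathcal B_m$, $E\|\bar Z\|^2\le\mathcal B_m$ and $E\|\bar\epsilon\|^2\le s^2/n$. This proves (5.3). Consistency follows on taking $m=\lfloor(M-r)/c_1\rfloor$, since $\mathcal B_m\to0$ by dominated convergence. $\square$

*Corollary 1.* For $\gamma\le a$ we have $\min(1,\lambda_m^2/\lambda_j^2)\le c(j/m)^{2\gamma}$. So $\mathcal B_m\le cm^{-2\gamma}$ on $\mathcal P_\gamma$, and Theorem 3 gives the upper bound.

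For the lower bound, take $m=\lceil n^{1/(2\gamma+1)}\rceil$ and consider

$$Y=\Big(\tfrac12z_1+\delta n^{-1/2}\sum_{m<j\le2m}w_jz_j\Big)\psi+\epsilon,\qquad w_j\in\{0,1\}.$$

Here $\epsilon$ is centered Gaussian and independent of $X$, with an injective covariance operator that has the unit eigenfunction $\psi$. These laws have $r=1$ and $\kappa^2\le1+4\delta^2+4E\|\epsilon\|^2$. They belong to $\mathcal P_\gamma$ if the noise and $\delta$ are small enough. The Kullback–Leibler divergences between the sample laws are at most $c\delta^2m$. The squared distance between two regression functions is $\delta^2/n$ times the Hamming distance. For small $\delta$, the Varshamov–Gilbert bound and Fano's method (Tsybakov (2009, Lemma 2.9 and Theorem 2.5)) give a lower bound of order $m/n$.

For validation, condition on the training sample. The variable $f_M=\hat\ell_M(X)-\ell(X)$ is Gaussian, so $E\|f_M\|^4\le3\mathcal E_M^2$. Up to a term free of $M$, the validation criterion is an average of $n$ copies of $\|f_M\|^2-2\langle f_M,\epsilon\rangle$. Its mean is $\mathcal E_M$ and its variance is at most $c(\mathcal E_M^2+s^2\mathcal E_M)/n$. Chebyshev's inequality and a union bound over the $O(\log n)$ candidates show that the selected $\hat M$ satisfies

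$$\mathcal E_{\hat M}\le2\min_M\mathcal E_M+O_p(n^{-1}\log n),$$

uniformly over the class. $\square$

### A.5. Proof of Theorem 4

The upper bound follows from Theorem 3, because $\mathcal B_m\le c\lambda_m^2$. All statements below hold with probability tending to one, and the constants $c$ do not depend on the parameters $Q$ and $\delta$ introduced later.

By assumption, $\ell(X)=\mu_Y+BX^c$ with $B=B_1C^{1/2}$ and $\|B_1\|_2<\infty$. Moreover $\mathcal E_M\ge|\hat B-B|_C^2$. Theorem 1, with $m=\lfloor(M-r)/c_1\rfloor$, gives

$$\hat\rho^2\le c\lambda_M,\qquad\lambda_M\|u\|^2\le c|u|_C^2\quad(u\in\hat V_M), \tag{A.9}$$

and (A.7) also holds.

*The capped traces.* Write $K_0=\sum_j\omega_j(Jy_j)(Jy_j)^\top$ with independent standard Gaussian vectors $y_j\in\mathbb R^n$. Let $k\to\infty$ with $k=o(n)$. The least singular value bound gives $\Lambda_k(K_0)\ge n\omega_k/2$, so

$$T_k(K)\ge T_k(K_0)\ge c^{-1}nk^{1-b}.$$

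For even $k$, Weyl's inequality and Chebyshev's inequality give

$$T_k(K)\le2\sum_{j>k/2}\Lambda_j(K)\le2\sum_{j>k/2-r}\omega_j\|y_j\|^2\le cnk^{1-b}. \tag{A.10}$$

On $\hat V_M$ we have $\|u\|^2\le\|G^*u\|^2/\Lambda_M(S)$. Inserting this and Lemma 1(a) into (A.4), and using $\tau_m\le c\alpha_M$, we obtain

$$|u|_C\le c(nM^{1-b})^{-1/2}\|G^*u\|\quad(u\in\hat V_M). \tag{A.11}$$

*The term $M^{-2a}$.* Since $\Delta>0$, we have $B\Pi\ne0$. Choose unit vectors $\psi$ and $e\in\Phi^\perp$ such that $\beta=B^*\psi$ satisfies $\langle\beta,e\rangle\ne0$. Write $\beta=C^{1/2}\beta_1$ and $u=\hat B^*\psi\in\hat V_M$. Suppose that

$$|u-\beta|_C\le\delta\lambda_M,\qquad\text{where }0<\delta\le1. \tag{A.12}$$

By (A.9), $\|\beta-\hat P_M\beta\|\le c\sqrt{\lambda_M}$ and $|\beta-\hat P_M\beta|_C\le c\lambda_M$. Applying the second part of (A.9) to $u-\hat P_M\beta$ then gives $\|u-\beta\|\le c\sqrt{\lambda_M}$.

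Write $u=Su'$ with $u'\in\hat V_M$, and put $v=G^*u'$, so that $u=Gv$. By (A.9) and (A.11),

$$\|v\|^2=\langle u,u'\rangle\le\|\beta_1\|\,|u'|_C+\|u-\beta\|\,\|u'\|\le c|u'|_C\le c(nM^{1-b})^{-1/2}\|v\|.$$

Take $k=QM$ for a fixed even integer $Q$. Then (A.10) gives $T_k(K)\|v\|^2\le cQ^{1-b}$. By (A.5) and (A.12),

$$\|H_k(u-\beta)\|\le\alpha_{32k}^{-1}|\Pi(u-\beta)|_C\le cQ^a\delta.$$

The functions $\alpha_j^{-1/2}C^{1/2}e_j$ are orthonormal, so Bessel's inequality for $\beta_1$ shows that $\|H_k\beta\|\to0$. Now apply Lemma 1(b) with $H=e\otimes e$, for which $N_k(H)\le2\sqrt{\lambda_1}$. It yields

$$|\langle\beta,e\rangle|\le|\langle u,e\rangle|+o(1)\le c\big(Q^a\delta+Q^{(1-b)/2}\big)+o(1).$$

This is impossible if $Q$ is chosen large and then $\delta$ small. So (A.12) fails, and $\mathcal E_M\ge\delta^2\lambda_M^2$.

*The term $M/n$.* Let $y=\mathbb Y\chi_1$ and $\hat\beta=\hat B^*\chi_1$. Since $B^*\chi_1=0$, we have $\mathcal E_M\ge|\hat\beta|_C^2$. The vector $y$ is independent of $\mathbb X$, and $\|y\|^2\ge n\omega_1/2$. Thus

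$$x=\mathbb X^*y/\|y\|=\sum_j\sqrt{\lambda_j}\,w_j\varphi_j$$

with independent standard normal $w_j$. The normal equations state that $\langle J\mathbb Xu,J\mathbb X\hat\beta\rangle=\|y\|\langle u,x\rangle$ for $u\in\hat V_M$. With (A.7), they give

$$|\hat\beta|_C\ge c^{-1}n^{-1/2}\langle u,x\rangle/|u|_C\qquad(0\ne u\in\hat V_M). \tag{A.13}$$

For a new small $\delta$, take $p=\lfloor\delta M\rfloor$, $h=\sum_{j\le p}\lambda_j^{-1/2}w_j\varphi_j$ and $u=\hat P_Mh$. Then $\langle h,x\rangle=|h|_C^2=\sum_{j\le p}w_j^2$ lies between $p/2$ and $2p$. Furthermore $\|h-u\|\le\hat\rho\sqrt{2p}/\lambda_p$, and by Chebyshev's inequality,

$$\|x-\hat P_Mx\|\le\hat\rho\Big(\sum_{j\le M}w_j^2\Big)^{1/2}+\Big(\sum_{j>M}\lambda_jw_j^2\Big)^{1/2}\le c\sqrt{M\lambda_M}.$$

For $\delta$ small, it follows that

$$\langle u,x\rangle=\langle h,x\rangle-\langle h-u,x-\hat P_Mx\rangle\ge p\big(\tfrac12-c\delta^{a-1/2}\big)\ge p/4.$$

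Also $|u|_C\le|h|_C+\hat\rho\|h-u\|\le c\sqrt p$. So (A.13) gives $\mathcal E_M\ge c^{-1}p/n$. The two lower bounds together prove the theorem. $\square$
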